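# $T$ Periods Identify $2^T-1$ Moments: Stochastic Frontier Models with Many Efficient Firms and Unknown Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the panel fixed-effect stochastic frontier model with bounded, time-invariant inefficiency. The noise is conditionally symmetric, but its distribution may vary freely with the firm, its inefficiency and its past. Given the slopes, $T$ periods identify the first $2^T-1$ moments of the firm effects, whereas mean-zero noise guarantees only $T$. The count is exact: any two compactly supported distributions sharing these moments are observationally equivalent under some such noise. If inefficiency is at most $\bar u$ and a share of at least $\delta$ of firms is fully efficient, the largest possible width of the identified set for the frontier is $\bar u\tanh^2\{\operatorname{arccosh}(\delta^{-1/2})/(2^T-1)\}$. Under a tail condition on the noise, we also find the minimax rate for the frontier as the number of firms $N$ grows, for arbitrary $T$ and with no gap between efficient and inefficient firms. It equals the rate under known normal noise if and only if $T\ge\log_2(\log N/\log\log N)-O(1)$.

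Keywords: Panel Data, Fixed Effects, Stochastic Frontier, Zero Inefficiency, Partial Identification, Minimax Rate.

# 1 Introduction

Fixed-effect stochastic frontier (SF) models measure inefficiency as the distance between a firm's intercept and the frontier. Schmidt and Sickles (1984) estimate the frontier by the largest least-squares dummy variable (LSDV) intercept. Horrace, Jung and Lee (2021) observe that many firms may be tied at the frontier, and that pooling them with the adaptive LASSO gives a much better estimate. Their theory needs the number of periods $T$ to grow at least like a power of the number of firms $N$, and it needs a gap between efficient and inefficient firms. Their application, however, has six periods, and they point out that time-invariant inefficiency is most credible when $T$ is small. This raises the question of what a short panel can reveal about the frontier when many firms are efficient and each firm has its own unknown noise distribution.

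Existing fixed-$T$ results on latent distributions mostly restrict how the noise varies across units. Kotlarski (1967), Horowitz and Markatou (1996) and Arellano and Bonhomme (2012) use independence between the noise and the effect. So do Delaigle and Hall (2016) and Florens, Simar and Van Keilegom (2020), whose noise is unknown and symmetric. Hu and Schennach (2008) let the noise depend on the latent variable, but require the measurements to be independent given that variable. This generally fails when equally efficient firms have different variances.

If the noise is only assumed to have conditional mean zero, products of distinct observations identify $T$ moments of the effects (cf. Halmos, 1946). Binomial mixtures show that this cannot be improved (e.g., Tian, Kong and Valiant, 2017). Jochmans and Weidner (2019) allow the noise variance to depend on the effect and correct the resulting bias of order $1/T$.

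On the frontier itself, the closest result is due to Carpentier, Delattre, Roquain and Verzelen (2021). They find the minimax rate for the smallest of many normal means, a share of which are tied. In panel notation their rate is $T^{-1/2}(\log N)^{-3/2}$, and it requires exactly normal noise with a known common variance. The related work of Kotekal and Gao (2024) and Diakonikolas, Iakovidis, Kane and Liu (2026) also gives all units the same noise distribution.

In this paper we keep one feature of the normal noise in Aigner, Lovell and Schmidt (1977), its symmetry, and impose it conditionally on the firm's inefficiency and past. We assume that inefficiency is bounded, and obtain three results.

First, $T$ periods identify exactly $2^T-1$ moments of the firm effects. No moments of the noise need exist. Six periods thus give 63 moments instead of six. This result does not use the frontier structure, so it applies to any linear panel with bounded additive effects, identified slopes and such noise.

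Second, we obtain the exact worst-case width of the identified set for the frontier. It is of order $4^{-T}$, compared with $T^{-2}$ without symmetry. With a fixed gap between the two groups of firms, the width is doubly exponentially small in $T$, but it is never zero.

Third, under a tail condition and without a gap, we determine the minimax rate for the frontier for every sequence $T=T_N$, including constant ones. With about $\log_2\log N$ periods, the rate is already the same as if the noise were known to be i.i.d. normal.

Inverting Chebyshev polynomial tests to estimate the frontier is an idea of Carpentier et al. (2021). Our lower bound for normal noise uses standard moment matching (e.g., Cai and Low, 2011). To our knowledge, the count $2^T-1$, its converse and their consequences for the frontier are new.

Section 2 sets out the model and the estimator. Section 3 states the theorems, Section 4 evaluates the identification bounds numerically, and Section 5 concludes. Proofs are collected in the Appendix.

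# 2 Estimating the Frontier by Reflection

## 2.1 Production function

Firms $i=1,\dots,N$ are i.i.d., and for $t=1,\dots,T$,

$$y_{it}=\alpha_0+x_{it}'\beta_0+v_{it}-u_i. \tag{1}$$

Here $\alpha_0$ is the frontier, $x_{it}\in\mathbb R^p$ contains the inputs, $u_i$ is inefficiency and $v_{it}$ is noise. Write $\alpha_i=\alpha_0-u_i$, let $G$ be its distribution, and put

$$z_{it}=y_{it}-x_{it}'\beta_0=\alpha_i+v_{it}. \tag{2}$$

The symbols $x_i$, $v_i$ and $z_i$ collect all periods.

**Assumption 1** $0\le u_i\le\bar u$ and $\Pr(u_i=0)\ge\delta$, for constants $\bar u\in(0,\infty)$ and $\delta\in(0,1)$.

Let $\mathcal F_{it}$ be generated by $(u_i,x_i,v_{i1},\dots,v_{it})$.

**Assumption 2** For each $t$, the distribution of $v_{it}$ given $\mathcal F_{i,t-1}$ is symmetric about zero.

Assumption 1 allows inefficient firms to lie arbitrarily close to the frontier. Assumption 2 allows the scale and shape of the noise to depend on inefficiency, inputs, time and past shocks. It excludes skewed or serially correlated noise, so it neither contains nor is contained in the mixing assumption of Horrace, Jung and Lee (2021).

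Two special cases of Assumption 2 appear in our lower bounds:

- Noise is *sign-symmetric* if the law of $v_i$ given $(u_i,x_i)$ is unchanged when the sign of any one coordinate is reversed.
- Noise is *firm-wise i.i.d.* if each firm has a symmetric distribution $F_i$, possibly related to $u_i$, and $v_{i1},\dots,v_{iT}$ are independent draws from $F_i$ given $(u_i,x_i,F_i)$.

The next assumption is needed for estimation but not for identification.

**Assumption 3** (i) For some $\sigma>0$, $E[|v_{it}|^k\mid\mathcal F_{i,t-1}]\le(\sigma k^2)^k$ for all integers $k\ge1$. (ii) $\|x_{it}\|\le\bar x$, and an estimator satisfying $\hat\beta-\beta_0=O_p((NT)^{-1/2})$ is available.

Part (i) covers normal and Laplace noise, and tails as heavy as $\exp(-c|v|^{1/2})$. In part (ii), $\hat\beta$ would ordinarily be the within estimator. The constants $\delta,\bar u,\sigma,\bar x$ and $p$ do not vary with $(N,T)$.

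## 2.2 Unbiased estimation of powers

Two periods suffice to estimate a cube without bias:

$$E\left[(3z_{i1}^2z_{i2}-z_{i1}^3)/2\mid\alpha_i\right]=\alpha_i^3 .$$

The reason is that $z_{i1}$ can be exchanged with its reflection $2\alpha_i-z_{i1}$. In general, expand $a^k=2^{-k}\{z+(2a-z)\}^k$, and in each term give the smaller exponent to the reflection. This yields

$$q_k(a,z)=2^{-k}\sum_{j=0}^k\binom kj z^{\max(j,k-j)}(2a-z)^{\min(j,k-j)}=\sum_{0\le m\le k/2}q_{k,m}a^mz^{k-m}. \tag{3}$$

One observation has halved the degree in $a$. (For odd $k$, $q_k$ is a rescaled form of the Bézout polynomial used by Daubechies (1988) to construct wavelets.) We repeat the step with later periods. Set $\Psi_0=1$ and, for $k\ge1$,

$$\Psi_k(z_1,z_2,\dots)=\sum_{0\le m\le k/2}q_{k,m}z_1^{k-m}\Psi_m(z_2,z_3,\dots). \tag{4}$$

**Lemma** *If $k<2^d$, then $\Psi_k$ involves only its first $d$ arguments. It is homogeneous of degree $k$, and the absolute values of its coefficients sum to at most $3^k$. Under Assumptions 1, 2 and 3(i), for any real $b$ and $t+d\le T$,*

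$$E[\Psi_k(z_{i,t+1}-b,\dots,z_{i,t+d}-b)\mid\mathcal F_{it}]=(\alpha_i-b)^k .$$

## 2.3 Frontier estimation

Let $L=\log N$ and

$$K_{NT}=\begin{cases}L/\log(eL/T),&T\le L,\\ (L^3T)^{1/4},&T>L.\end{cases} \tag{5}$$

For a tuning constant $c\in(0,1]$, let $K$ be the largest odd integer not exceeding $\min\{2^T-1,\,cK_{NT}\}$. It is positive for large $N$. Let $\chi_K$ be the Chebyshev polynomial defined by $\chi_K(\cos\theta)=\cos K\theta$, and put

$$P(a)=\chi_K(1+2a/\bar u).$$

Then $P\le1$ on $(-\infty,0]$, $P\ge-1$ on $[-\bar u,\infty)$, and $P$ rises steeply to the right of zero. Hence $m(b)=E\,P(\alpha_i-b)$ is at most one when $b\ge\alpha_0$, and the efficient firms make it large when $b$ is slightly below $\alpha_0$.

Define a polynomial $Q(z_1,\dots,z_T)$ by replacing each power $a^k$ in $P$ as follows.

- If $T\le L$, let $d$ be the smallest positive integer with $\lfloor T/d\rfloor(2^d-1)\ge K$. Form $\lfloor T/d\rfloor$ consecutive blocks of $d$ periods. Write $k=\sum_jk_j$, with one integer $0\le k_j<2^d$ for each block. Replace $a^k$ by the product of the $\Psi_{k_j}$, each evaluated on its own block.
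- If $T>L$, then $K\le T$. Replace $a^k$ by $e_k(z)/\binom Tk$, where $e_k$ is the $k$th elementary symmetric polynomial.

By the Lemma and successive conditioning, $E\,Q(z_i-b\mathbf 1)=m(b)$ in both cases. The estimator is computed in three steps.

1. Form the residuals $\hat z_{it}=y_{it}-x_{it}'\hat\beta$. Let $\tilde\alpha$ be the $\lceil\delta N/2\rceil$th largest of their firm means.
2. Form the polynomial $\hat m(b)=N^{-1}\sum_iQ(\hat z_i-b\mathbf 1)$.
3. With $B=1+8\sigma/\sqrt\delta$, set

$$\hat\alpha=\min\{b:\ |b-\tilde\alpha|\le B/\sqrt T,\ \hat m(b)\le2\}, \tag{6}$$

and set $\hat\alpha=\tilde\alpha$ if this set is empty.

# 3 Identification and Minimax Properties

For identification we treat $\beta_0$ as known. A *structure* is a joint law of $(\alpha_i,v_i)$. Two structures are *equivalent* if they give the same law of $z_i$. Our counterexamples take $x_i$ independent of all other variables, so observing the inputs does not resolve them.

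**Theorem 1** *Let $T\ge1$, and let $G$ and $G'$ be distributions on an interval of finite length $R$.*

*(i) If $G$ and $G'$ are the laws of $\alpha_i$ in two equivalent structures satisfying Assumption 2, then their first $2^T-1$ moments agree.*

*(ii) Conversely, if these moments agree, then $G$ and $G'$ are the laws of $\alpha_i$ in two equivalent structures whose noise is bounded and sign-symmetric, with $E[v_{it}^2\mid\alpha_i]\le R^2/3$.*

*(iii) Suppose these moments agree, and fix $\varepsilon>0$ and any $2^T$ distinct points. There is a nonnegative measure $\nu$ on these points, of mass $\|\nu\|\le\varepsilon$, such that $(G+\nu)/(1+\|\nu\|)$ and $(G'+\nu)/(1+\|\nu\|)$ are the laws of $\alpha_i$ in two equivalent structures with firm-wise i.i.d. noise.*

Parts (i) and (ii) describe all that the model identifies about a compactly supported $G$. A functional of $G$ is identified throughout the model if and only if it is a function of the first $2^T-1$ moments. Part (iii) shows that making each firm's noise independent and stationary over time yields no further moment.

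We now turn to the frontier. Let $W_T$ be the supremum of $|\alpha_0-\alpha_0'|$ over pairs of equivalent structures satisfying Assumptions 1 and 2. This is the worst-case width of the identified set. It is also the worst-case width for mean inefficiency, because $E\alpha_i$ is identified. For $0<\eta<\bar u$, define $W_T(\eta)$ in the same way under the added gap condition $u_i\in\{0\}\cup[\eta,\bar u]$. Put

$$w_K(\delta)=\tanh^2\left(\frac{\operatorname{arccosh}(\delta^{-1/2})}{K}\right). \tag{7}$$

**Theorem 2**

*(i) For every $T\ge1$, $\;W_T=\bar u\,w_{2^T-1}(\delta)$.*

*(ii) $W_T(\eta)>0$ for every $T$, and*

$$\lim_{T\to\infty}2^{-T}\log W_T(\eta)=-\log\frac{\sqrt{\bar u}+\sqrt\eta}{\sqrt{\bar u}-\sqrt\eta}.$$

*(iii) Parts (i) and (ii) remain true if only firm-wise i.i.d. noise is admitted.*

*(iv) Replace Assumption 2 by the requirement that the noise be bounded with $E[v_{it}\mid\mathcal F_{i,t-1}]=0$. Then, for odd $T$, the worst-case width is $\bar u\,w_T(\delta)$.*

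Thus $T$ periods under symmetry give the same worst-case width as $2^T-1$ periods under the mean-zero condition.

The last theorem adds sampling error. Let

$$r_{NT}=4^{-T}+K_{NT}^{-2}.$$

**Theorem 3** *Let $N\to\infty$ and let $T=T_N\ge1$ be any sequence. There are constants $c_0,c_1>0$, depending only on $(\delta,\bar u,\sigma,\bar x,p)$, such that the following hold.*

*(i) Fix $c\in(0,c_0]$. Along every sequence of models satisfying Assumptions 1–3,*

$$\Pr\left(\hat\alpha\le\alpha_0\le\hat\alpha+\frac{2\bar u}{\delta K^2}\right)\to1,\qquad\text{where } K^{-2}\asymp r_{NT}.$$

*(ii) Even if $\beta_0$ is known and the noise is firm-wise i.i.d.,*

$$\liminf_{N\to\infty}\ \inf_{\check\alpha}\ \sup\ \Pr\left(|\check\alpha-\alpha_0|\ge c_1r_{NT}\right)\ge\tfrac12 .$$

*The infimum is over all estimators, and the supremum is over such models satisfying Assumptions 1–3.*

*(iii) Suppose the noise is known to be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(u_i,x_i)$. Then the minimax rate is $K_{NT}^{-2}$. That is, (i) holds for a modified estimator, and (ii) holds, with $K_{NT}^{-2}$ in place of $r_{NT}$.*

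Written out, the minimax rate under unknown symmetric noise is of order

$$4^{-T}+\left(\frac{\log\{e(\log N)/T\}}{\log N}\right)^2\quad\text{if }T\le\log N,\qquad\qquad\frac1{\sqrt T(\log N)^{3/2}}\quad\text{if }T>\log N .$$

Part (i) also provides an interval of this length whose coverage tends to one. The estimator is consistent whenever $N$ and $T$ both diverge, however slowly $T$ does so.

**Corollary** *In the setting of Theorem 3, the minimax rates under unknown symmetric noise and under known normal noise have the same order if and only if $T\ge\log_2(\log N/\log\log N)-O(1)$.*

# 4 Numerical Illustration

Table 1 evaluates Theorem 2 at $\delta=0.3$, the share used in the simulations of Horrace, Jung and Lee (2021).

Table 1: Worst-case width of the identified set, as a fraction of $\bar u$

| Noise | $T=1$ | $T=3$ | $T=5$ | $T=7$ | $T=9$ |
|---|---|---|---|---|---|
| Conditional mean zero | 0.70 | 0.15 | 0.056 | 0.029 | 0.018 |
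| Conditionally symmetric | 0.70 | 0.029 | 0.0015 | 0.000091 | 0.0000056 |

Their Indonesian rice farm panel has $T=6$. If at least 30% of farms are efficient and Assumption 2 holds, the population distribution of such a panel determines the frontier to within $0.00037\,\bar u$. This is not the precision available from their 171 farms. Theorem 3 suggests that at such sample sizes the main obstacle is sampling error, which would remain even if the noise distribution were known.

# 5 Conclusion

With bounded firm effects and conditionally symmetric noise, each additional period doubles the number of identified moments and adds one more, and nothing else about the distribution of the effects is identified in general. When a positive share of firms is efficient, this gives an exact worst-case width for the frontier. With a tail condition, it also gives the minimax rate for every panel length.

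The results concern the frontier and the distribution of the effects. They do not classify individual firms, which cannot in general be done consistently at fixed $T$. The estimator uses the constants in Assumptions 1 and 3, and we have not studied a data-driven choice of its degree or its finite-sample performance. Serially correlated noise also remains to be treated.

# A Appendix: Proofs

Throughout, $M=2^T$, $\mathrm i=\sqrt{-1}$, $D_a$ is the point mass at $a$, and $\|\mu\|$ is the total mass of $|\mu|$. For an interval $\mathcal I$, $\chi_{K,\mathcal I}$ is $\chi_K$ composed with the increasing affine map of $\mathcal I$ onto $[-1,1]$. The constant $C$ may change between occurrences but never depends on $(N,T)$. We begin with five auxiliary lemmas.

**Lemma A.1** *Let $\mathcal I=[l,r]$, $l<r\le a<a'$ and $K\ge1$. Suppose*

$$\chi_{K,\mathcal I}(a')-\chi_{K,\mathcal I}(a)\le2/\delta-2. \tag{A.1}$$

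*Then there are distributions $H,H'$ on $\mathcal I$ such that $\delta D_a+(1-\delta)H$ and $\delta D_{a'}+(1-\delta)H'$ have the same first $K$ moments. Equality holds in (A.1) when $a=r$ and $a'-a=(a'-l)w_K(\delta)$.*

**Proof of Lemma A.1** Let $r=b_0>\dots>b_K=l$ be the points where $\chi_{K,\mathcal I}(b_j)=(-1)^j$, and let $\ell_j$ be their Lagrange polynomials. Each $(-1)^j\ell_j$ is a positive multiple of $\prod_{k\ne j}(x-b_k)$, so it is nonnegative and increasing on $[r,\infty)$. Also $\sum_j(-1)^j\ell_j=\chi_{K,\mathcal I}$.

The measure $\mu=\sum_j\{\ell_j(a')-\ell_j(a)\}D_{b_j}$ agrees with $D_{a'}-D_a$ on polynomials of degree at most $K$. It has total mass zero, and $\|\mu\|$ is the left side of (A.1). Thus $w=1-\delta-\delta\|\mu\|/2$ is nonnegative. Take $(1-\delta)H=\delta\mu^++wD_r$ and $(1-\delta)H'=\delta\mu^-+wD_r$.

If $a=r$ and $a'-a=(a'-l)\tanh^2\theta$, the affine map sends $a'$ to $\cosh2\theta$. Hence

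$$\chi_{K,\mathcal I}(a')=2\cosh^2(K\theta)-1. \tag{A.2}$$

Since $\chi_{K,\mathcal I}(r)=1$, the last claim follows from (7). ■

**Lemma A.2** *Let $b_0<\dots<b_M$ lie in an interval of length $R$, and let $\pi_j=\prod_{k\ne j}(b_j-b_k)^{-1}$. There are sign-symmetric random vectors $V^{(0)},\dots,V^{(M)}$ in $\mathbb R^T$, with $|V_t^{(j)}|\le MR/2$ and $E(V_t^{(j)})^2\le R^2/3$, such that*

$$\sum_{j=0}^M\pi_j\,\mathrm{Law}(b_j\mathbf 1+V^{(j)})=0. \tag{A.3}$$

**Proof of Lemma A.2** Let $U$ be a Haar-distributed $M\times M$ unitary matrix. We use the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980). If $a,\lambda\in\mathbb R^M$ each have distinct entries, then

$$E\exp\{\mathrm i\operatorname{tr}(U\operatorname{diag}(a)U^*\operatorname{diag}(\lambda))\}=\kappa_M\frac{\det[e^{\mathrm ia_k\lambda_l}]_{k,l}}{\Delta(a)\Delta(\lambda)}, \tag{A.4}$$

where $\Delta(a)=\prod_{k<l}(a_l-a_k)$ and $\kappa_M\ne0$ depends only on $M$.

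Index the $M$ coordinates by the sign vectors $\omega\in\{-1,1\}^T$. Let $\mathbf Z_t$ be diagonal with entry $\omega_t$ in position $\omega$. Let $\mathbf B_j$ be diagonal with entries $(b_k)_{k\ne j}$. Define

$$V_t^{(j)}=\operatorname{tr}(U\mathbf B_jU^*\mathbf Z_t).$$

Reversing $\omega_t$ permutes the coordinates. Conjugation by this permutation sends $\mathbf Z_t$ to $-\mathbf Z_t$ and fixes the other $\mathbf Z_{t'}$. Invariance of Haar measure therefore makes $V^{(j)}$ sign-symmetric.

Since $\operatorname{tr}\mathbf Z_t=0$, we may subtract any multiple of the identity from $\mathbf B_j$. Subtracting the midpoint of the interval gives $|V_t^{(j)}|\le MR/2$. Let $\mathbf B_j^0$ be the traceless part of $\mathbf B_j$. Unitary conjugation acts irreducibly on the $(M^2-1)$-dimensional space of traceless Hermitian matrices, so $U\mathbf B_j^0U^*$ has isotropic second moments there. Thus

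$$E(V_t^{(j)})^2=\frac{\operatorname{tr}\{(\mathbf B_j^0)^2\}\operatorname{tr}(\mathbf Z_t^2)}{M^2-1}\le\frac{M^2R^2}{4(M^2-1)}\le\frac{R^2}3 .$$

Now take $s\in\mathbb R^T$ such that the numbers $\omega's$ are distinct. They are the diagonal entries of $\sum_ts_t\mathbf Z_t$. Consider the $(M+1)\times(M+1)$ matrix whose row $k$ consists of $e^{\mathrm ib_k\mathbf 1's}$ followed by $(e^{\mathrm ib_k\omega's})_\omega$. Its determinant is zero, because the first column is repeated at $\omega=\mathbf 1$. Expanding along the first column and applying (A.4) to each minor gives

$$\sum_{j=0}^M(-1)^j\Delta((b_k)_{k\ne j})\,e^{\mathrm ib_j\mathbf 1's}\,Ee^{\mathrm is'V^{(j)}}=0 .$$

Here $(-1)^j\Delta((b_k)_{k\ne j})=(-1)^M\Delta(b_0,\dots,b_M)\pi_j$. The identity extends to all $s$ by continuity, and it is the Fourier transform of (A.3). ■

**Lemma A.3** *There is a smooth, even, positive density $f$ with $|f^{(n)}|\le f$ for all $n\ge1$ and $f(x)\le C\exp(-\sqrt{|x|}/C)$. Its Fourier transform vanishes outside $[-1,1]$, and $\int|x|^kf\le(Ck^2)^k$ for $k\geq1$.*

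**Proof of Lemma A.3** Let $g(z)=\prod_{m\ge1}\{\sin(zm^{-3/2})/(zm^{-3/2})\}^2$. This function is entire, even and nonnegative on $\mathbb R$. We have $|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$, and $|z|m^{-3/2}\ge e$ for $m\le(|z|/e)^{2/3}$. Hence

$$|g(z)|\le\exp(2+6|\operatorname{Im}z|-|z|^{2/3}).$$

Cauchy's estimate on a circle of radius $n$ gives $|g^{(n)}(x)|\le\exp(2+7n-|x|^{2/3})$ for real $x$.

Let $\psi(x)=e^{-\sqrt{|x|}}$ and $f_0=g*\psi$. Since $e^{-\sqrt{|y|}}\le\psi(x-y)/\psi(x)\le e^{\sqrt{|y|}}$, we get $f_0\ge\psi/C$ and $|f_0^{(n)}|\le Ce^{7n}\psi$ for $n\ge0$. So $|f_0^{(n)}|\le C_1^nf_0$ for some $C_1$ and all $n\ge1$. Take $f(x)$ proportional to $f_0(x/C_1)$.

The moment bound follows from the tail bound. The claim about the Fourier transform follows from $|\xi|^n|\hat f(\xi)|\le\int|f^{(n)}|\le1$ for all $n$. ■

Write $f_\tau(x)=\tau^{-1}f(x/\tau)$, and let $\mathcal D_\tau$ be the set of even densities bounded by $2f_\tau$.

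**Lemma A.4** *Let $G,G'$ be distributions on $[-1,1]$ with the same first $M-1$ moments. Let $b_1,\dots,b_M\in[-1,1]$ be distinct, with Lagrange polynomials $\ell_j$, and put $\Lambda=\max_{[-1,1]}\sum_j|\ell_j|$. Suppose $0<\varepsilon\le1$ and*

$$\tau^2\ge4000\,\Lambda^2T^4/(\varepsilon M). \tag{A.5}$$

*Then the conclusion of Theorem 1(iii) holds with $\nu$ supported on the $b_j$ and with every firm's noise density in $\mathcal D_\tau$.*

**Proof of Lemma A.4** Put $\mu=G-G'$.

*Step 1: an interpolation formula for exponentials.* For $s\in\mathbb C^T$, pair $\omega$ with $-\omega$ to write

$$\prod_{\omega\in\{-1,1\}^T}(X-\omega's)=X^M+\sum_{k=1}^{M/2}a_k(s)X^{M-2k}. \tag{A.6}$$

The $a_k$ are real polynomials that vanish at zero. They are invariant under permutations and sign changes of the coordinates of $s$. Since $\sum_\omega|\omega's|^2=M\|s\|^2$, for $r>0$ we have

$$\sum_k|a_k(s)|r^{2k}\le\exp(r^2M\|s\|^2/2)-1. \tag{A.7}$$

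On $C[-1,1]$ with the supremum norm, let $J$ be integration from zero and let $\Pi h=\sum_jh(b_j)\ell_j$. Let $\mathcal E_n(g)$ be the distance from $g$ to the polynomials of degree at most $n$, with $\mathcal E_{-1}(g)=\|g\|$.

Jackson's theorem (Cheney, 1966, Chapter 4) states that $\mathcal E_n(g)\le\pi\|g'\|/(2n+2)$ for real $g\in C^1[-1,1]$. Subtracting a polynomial from $g$ allows $\|g'\|$ to be replaced by $\mathcal E_{n-1}(g')$. We iterate this and use $M!/(M-k)!\ge(M/e)^k$. For real $h$ and $k\le M$, the result is $\mathcal E_{M-1}(J^kh)\le(5/M)^k\|h\|$. Since $\|\mathrm{Id}-\Pi\|\le2\Lambda$, it follows that $\|(\mathrm{Id}-\Pi)J^k\|\le4\Lambda(5/M)^k$ on complex-valued functions.

Define

$$A_s=\sum_ka_k(s)(\mathrm{Id}-\Pi)J^{2k},\qquad\rho^2=\frac M{1000\Lambda^2T}.$$

By (A.7), whenever $\max_t|s_t|\le\rho$,

$$\|A_s\|\le4\Lambda\{\exp(13\|s\|^2/M)-1\}\le\frac1{4\Lambda},\qquad\|(\mathrm{Id}+A_s)^{-1}-\mathrm{Id}\|\le\frac1{2\Lambda}.$$

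Let $h(x)=e^{x\mathbf 1's}$. Since $\mathbf 1's$ is a root of (A.6), the $M$th derivative of $h+\sum_ka_k(s)J^{2k}h$ is zero. This function is therefore annihilated by $\mathrm{Id}-\Pi$, which means that $(\mathrm{Id}+A_s)h=\Pi h$. Hence

$$\int e^{x\mathbf 1's}d\mu(x)=\sum_j\gamma_j(s)e^{b_j\mathbf 1's},\qquad\gamma_j(s)=\int(\mathrm{Id}+A_s)^{-1}\ell_j\,d\mu. \tag{A.8}$$

The moment condition gives $\int\ell_j\,d\mu=0$. So $\gamma_j(0)=0$, and on the polydisc $\max_t|s_t|\le\rho$,

$$\sum_j|\gamma_j(s)|\le\|\mu\|\cdot\frac1{2\Lambda}\cdot\Lambda\le1 .$$

Each $\gamma_j$ is holomorphic and inherits the symmetries of the $a_k$. Thus $\gamma_j(s)=\sum_n\gamma_{j,n}s^n$ with real coefficients, where $n$ runs over the nonzero multi-indices with even entries. Cauchy's formula gives $\sum_j|\gamma_{j,n}|\le\rho^{-|n|}$.

*Step 2: an identity between densities.* Condition (A.5) says that $(\rho\tau)^2\ge4T^3/\varepsilon$, so $\rho\tau\ge2$. As $|f_\tau^{(m)}|\le\tau^{-m}f_\tau$, the series

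$$\Gamma_j=\sum_n\gamma_{j,n}\,f_\tau^{(n_1)}\otimes\dots\otimes f_\tau^{(n_T)}$$

converges in $L^1(\mathbb R^T)$. It is invariant under permutations of its arguments and has integral zero. Its Fourier transform is $\gamma_j(\mathrm i\xi)\prod_t\hat f_\tau(\xi_t)$ when $\max_t|\xi_t|\le1/\tau$, and zero otherwise. Multiplying (A.8) at $s=\mathrm i\xi$ by $\prod_t\hat f_\tau(\xi_t)$ therefore gives

$$\int f_\tau^{\otimes T}(z-x\mathbf 1)\,d\mu(x)=\sum_j\Gamma_j(z-b_j\mathbf 1). \tag{A.9}$$

*Step 3: each $\Gamma_j$ is a small signed mixture of i.i.d. laws.* Fix $n$ with $k=k(n)$ nonzero entries. Let $g_1,\dots,g_k$ be the corresponding functions $\tau^{n_t}f_\tau^{(n_t)}$. They are even, have integral zero, and are bounded in absolute value by $f_\tau$.

For $\theta\in\{-1,1\}^k$, put $g_\theta=k^{-1}\sum_l\theta_lg_l$. Then $f_\tau+wg_\theta\in\mathcal D_\tau$ for $w\in[-1,1]$. With $\operatorname{Sym}$ denoting the average over permutations of the arguments,

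$$2^{-k}\sum_\theta\theta_1\cdots\theta_k\frac{d^k}{dw^k}(f_\tau+wg_\theta)^{\otimes T}\Big|_{w=0}=\frac{T!\,k!}{(T-k)!\,k^k}\operatorname{Sym}\left(g_1\otimes\dots\otimes g_k\otimes f_\tau^{\otimes(T-k)}\right).$$

The factor on the right is at least $(k!)^2/k^k\ge1$.

Markov's inequality states that $\|q'\|\le T^2\|q\|$ for polynomials of degree at most $T$ on $[-1,1]$. The functional $q\mapsto q^{(k)}(0)$ thus has norm at most $T^{2k}$. By finite-dimensional duality, it is a finite combination of evaluations at points of $[-1,1]$ with total absolute weight at most $T^{2k}$. The symmetrized product above is therefore a finite combination of functions $\phi^{\otimes T}$, $\phi\in\mathcal D_\tau$, with total absolute weight at most $T^{2k}$.

Summing over $n$, we obtain discrete signed measures $\lambda_j$ on $\mathcal D_\tau$ such that $\Gamma_j=\int\phi^{\otimes T}\lambda_j(d\phi)$ and

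$$\sum_j\|\lambda_j\|\le\sum_n\frac{T^{2k(n)}}{(\rho\tau)^{|n|}}=\Big(1+T^2\sum_{m\ge1}(\rho\tau)^{-2m}\Big)^T-1\le e^{\varepsilon/2}-1\le\varepsilon .$$

*Step 4: the two structures.* Since $\int\Gamma_j=0$, the parts $\lambda_j^+$ and $\lambda_j^-$ have a common mass $\nu_j$. Put $\nu=\sum_j\nu_jD_{b_j}$. Rearranging (A.9) gives

$$\begin{aligned}&\int f_\tau^{\otimes T}(z-x\mathbf 1)\,dG(x)+\sum_j\int\phi^{\otimes T}(z-b_j\mathbf 1)\,\lambda_j^-(d\phi)\\&\qquad=\int f_\tau^{\otimes T}(z-x\mathbf 1)\,dG'(x)+\sum_j\int\phi^{\otimes T}(z-b_j\mathbf 1)\,\lambda_j^+(d\phi).\end{aligned}$$

After division by $1+\|\nu\|$, the two sides are the densities of $z_i$ in the required structures. ■

**Lemma A.5** *Suppose Assumptions 1, 2 and 3(i) hold, and fix $B_1<\infty$. There is $c_0=c_0(\bar u,\sigma,B_1)\in(0,1]$ such that, for $c\le c_0$, large $N$ and all $T$,*

$$E|Q(-u_i\mathbf 1+v_i+\zeta)|^2\le N^{1/4}$$

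*whenever $\zeta\in\mathbb C^T$ is a function of $x_i$ with $\max_t|\zeta_t|\le B_1/\sqrt T$.*

**Proof of Lemma A.5** Let $\|\cdot\|_2$ be the $L^2$ norm given $(u_i,x_i)$, and write $Q$ for the variable in the statement.

*Case $T\le L$.* Here $K\le L$. Suppose $d\ge2$ and put $l=d-1$. We have $\lfloor T/l\rfloor\ge T/(2l)$, and the arithmetic-geometric mean inequality gives $(2^l-1)/l\ge2^{(l-1)/2}$. Minimality of $d$ then implies $K>T2^{d/2-2}$. Hence $2^d\le16(L/T)^2$, which also holds when $d=1$.

The coefficients of $P$ are nonnegative, because its leading coefficient is positive and all its roots are negative. Their sum is $P(1)\le(2+4/\bar u)^K$. By the Lemma in the main text, whose proof below does not use the present lemma, the absolute coefficients of $Q$ sum to at most $C^K$.

Each monomial of $Q$ has exponents $n_t<2^d$ with $\sum_tn_t\le K$. Conditioning backward in time and using Assumption 3(i), its norm is at most

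$$\prod_t(\bar u+B_1+4\sigma n_t^2)^{n_t}\le\{C(L/T)^4\}^K .$$

Thus $\|Q\|_2\le\exp\{CK\log(eL/T)\}\le N^{Cc}$.

*Case $T>L$.* Expanding the elementary symmetric polynomials gives

$$Q=\sum_{k=0}^K\frac{P^{(k)}(-u_i)}{k!}\,\frac{e_k(v_i+\zeta)}{\binom Tk}.$$

The noise has conditional mean zero and conditional variance at most $16\sigma^2$. So for complex $w$,

$$E\Big[\prod_t|1+w(v_{it}+\zeta_t)|^2\,\Big|\,u_i,x_i\Big]\le\prod_t\left(|1+w\zeta_t|^2+16\sigma^2|w|^2\right)\le e^{2B_1\sqrt T|w|+16\sigma^2T|w|^2}.$$

The coefficient of $w^k$ in $\prod_t\{1+w(v_{it}+\zeta_t)\}$ is $e_k(v_i+\zeta)$. For $k\ge1$, Cauchy's formula on $|w|=\sqrt{k/T}$ gives $\|e_k(v_i+\zeta)\|_2\le C^k(T/k)^{k/2}$.

On $[-1,1]$ we have the standard bound

$$|\chi_K^{(k)}|\le\chi_K^{(k)}(1)=\prod_{j=0}^{k-1}\frac{K^2-j^2}{2j+1}\le\frac{K^{2k}}{k!}.$$

Combine these with $\binom Tk\ge(T/k)^k$, $k^k\le e^kk!$, and $\sum_kx_k^{3/2}\le(\sum_kx_k)^{3/2}$ for $x_k\ge0$. We obtain

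$$\|Q\|_2\le\sum_{k\ge0}\frac{(CK^2/\sqrt T)^k}{(k!)^{3/2}}\le\exp\left\{\tfrac32(CK^2/\sqrt T)^{2/3}\right\}\le N^{Cc^{4/3}}.$$

In both cases a small $c$ gives $\|Q\|_2\le N^{1/8}$. ■

**Proof of Lemma in the main text** We use induction on $k$; the case $k=0$ is trivial. If $1\le k<2^d$, every $m$ in (4) satisfies $m<k$ and $m<2^{d-1}$. This gives the claims about arguments and homogeneity. By (3), $\sum_m|q_{k,m}|\le3^{k/2}$. The absolute coefficients of $\Psi_k$ therefore sum to at most $3^{k/2}\cdot3^{k/2}$.

Put $a=\alpha_i-b$ and $z=z_{i,t+1}-b$. By the induction hypothesis, the mean of $\Psi_k$ given $\mathcal F_{i,t+1}$ is $q_k(a,z)$. Given $\mathcal F_{it}$, the pair $(z,2a-z)$ has the same law as $(2a-z,z)$. Hence

$$E[q_k(a,z)\mid\mathcal F_{it}]=2^{-k}\sum_j\binom kjE[z^j(2a-z)^{k-j}\mid\mathcal F_{it}]=a^k.\quad■$$

**Proof of Theorem 1** (i) We drop the index $i$ and prove the following statement by downward induction on $t$.

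> For every bounded measurable $g$ and every integer $0\le j<2^{T-t}$, the two structures give the same value of $E[\alpha^jg(z_1,\dots,z_t)]$.

For $t=T$ this is equivalence, and for $t=0$ it is the desired conclusion.

Assume the statement for some $t\ge1$. Put $n=2^{T-t}$ and fix a bounded $g=g(z_1,\dots,z_{t-1})$. For $s>0$ and $j<n$, Assumption 2 gives

$$E[\alpha^je^{\pm\mathrm isz_t}g]=E[\alpha^je^{\pm\mathrm is\alpha}\cos(sv_t)\,g].$$

The left side is the same in both structures. So is $E[h(\alpha)\cos(sv_t)g]$, therefore, for every $h$ in the span of the functions $x^je^{\pm\mathrm isx}$, $j<n$. This span is the solution space of $(d^2/dx^2+s^2)^nh=0$.

Given $k<2n$, let $h_s$ be the solution whose derivatives of orders $0,\dots,2n-1$ at zero equal those of $x^k$. Solutions of linear differential equations depend continuously on the coefficients. Hence $h_s(x)\to x^k$ uniformly on compact sets as $s\to0$. By bounded convergence,

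$$E[h_s(\alpha)\cos(sv_t)g]\to E[\alpha^kg]$$

in each structure. This proves the statement for $t-1$.

(ii) Suppose first that $G$ and $G'$ are finitely supported. If $\mu=G-G'$ is nonzero, the signs of its ordered atoms change at least $M$ times. Otherwise some polynomial of degree below $M$ would have the sign of $\mu$ at every atom, and its integral would be positive.

Choose $M+1$ atoms with alternating signs. The measure $\sum_j\pi_jD_{b_j}$ of Lemma A.2 on these atoms also alternates in sign. It is a divided difference of order $M$, so it annihilates polynomials of degree below $M$. Give it the signs of $\mu$, and subtract from $\mu$ the largest multiple that reverses no sign. This removes at least one atom.

Repeating the step yields a finite sum $\mu=\sum_m\mu_m$, where each $\mu_m$ is a multiple of such a divided difference and $\mu^\pm=\sum_m\mu_m^\pm$. Attach to each atom of $\mu_m$ its noise vector from Lemma A.2. Attach zero noise to the common part $G-\mu^+=G'-\mu^-$. By (A.3), the resulting structures are equivalent, and they have the stated noise properties.

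For general $G,G'$ and each $n\ge M$, Carathéodory's theorem gives finitely supported $G_n,G_n'$ on the same interval, with the same first $n$ moments as $G,G'$ respectively. Then $G_n\to G$ and $G_n'\to G'$ weakly. The corresponding laws of $(\alpha,v)$ lie in one compact set, so both converge along a subsequence. Sign-symmetry and equivalence pass to the limit. So do the inequalities $E[(v_t^2-R^2/3)g(\alpha)]\le0$ for continuous $g\ge0$, which give the variance bound.

(iii) Rescale so that the supports and the chosen points lie in $[-1,1]$. Then apply Lemma A.4 with $\min(\varepsilon,1)$ and a large $\tau$. ■

**Proof of Theorem 2** Let $K=M-1$, which is odd. By translation, take the two frontiers to be $0$ for $G$ and $h>0$ for $G'$.

(i) By Theorem 1(i), equivalent structures share $K$ moments. Equality of the means gives $h\le(1-\delta)\bar u<\bar u$. Let $\mathcal I=[h-\bar u,0]$. Since $K$ is odd, $\chi_{K,\mathcal I}\le1$ on $(-\infty,0]$. Also $\chi_{K,\mathcal I}\ge-1$ on $[h-\bar u,\infty)$. Therefore

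$$1\ge\int\chi_{K,\mathcal I}\,dG=\int\chi_{K,\mathcal I}\,dG'\ge\delta\chi_{K,\mathcal I}(h)-(1-\delta).$$

By (A.2), $h\le\bar u\,w_K(\delta)$.

Conversely, take $h=\bar u\,w_K(\delta)$ and apply Lemma A.1 with this $\mathcal I$, $a=0$ and $a'=h$. The two distributions satisfy Assumption 1 and share $K$ moments. Theorem 1(ii) makes them equivalent.

(ii) Put

$$\vartheta=\operatorname{arccosh}\frac{\bar u+\eta}{\bar u-\eta}=\log\frac{\sqrt{\bar u}+\sqrt\eta}{\sqrt{\bar u}-\sqrt\eta}.$$

For the upper bound, $h\le W_T\to0$, so $h<\eta$ for large $T$. The interval $\mathcal I=[-\bar u,h-\eta]$ contains the inefficient firms of both structures. The polynomial $q(x)=x\chi_{K-1,\mathcal I}(x)$ has degree $K$ and satisfies $|q|\le\bar u$ on $\mathcal I\cup\{0\}$. Equating its two integrals gives

$$\delta h\,\chi_{K-1,\mathcal I}(h)\le2\bar u .$$

Uniformly in $h\le W_T$, we have $\chi_{K-1,\mathcal I}(h)=\exp\{M(\vartheta+o(1))\}$. Hence $\limsup_T M^{-1}\log W_T(\eta)\le-\vartheta$.

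For the lower bound, apply Lemma A.1 with $\mathcal I=[h-\bar u,-\eta]$, $a=0$ and $a'=h$, where $h\le(\bar u-\eta)/2$. Both distributions then satisfy Assumption 1 and the gap condition. Since $\chi_K'(\cosh\theta)\le K^2e^{K\theta}$ for $\theta\geq0$, the left side of (A.1) is at most $ChK^2e^{K\vartheta_h}$, where $\vartheta_h\to\vartheta$ as $h\to0$.

So (A.1) holds for each fixed $T$ when $h$ is small. For any $\vartheta'>\vartheta$, it also holds with $h=e^{-M\vartheta'}$ when $T$ is large. Theorem 1(ii) completes the argument.

(iii) The upper bounds apply to any subclass. For the lower bounds, carry out the constructions above with a share $\delta'\in(\delta,1)$. Then use Theorem 1(iii) with points in $\mathcal I$ and $\varepsilon\le\delta'/\delta-1$. The frontiers and support restrictions are unchanged, and the efficient share remains at least $\delta$. For part (i), let $\delta'\downarrow\delta$.

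(iv) Now $E[z_{i1}\cdots z_{ik}]=E\alpha_i^k$ for $k\le T$, so the upper bound in (i) applies with $K=T$.

For the lower bound, take the pair from (i) with $K=T$. Given $\alpha_i$, let the $z_{it}$ be i.i.d. on $\{-\bar u,\bar u\}$ with mean $\alpha_i$. The conditional probability of each outcome is a polynomial in $\alpha_i$ of degree at most $T$. The two structures are therefore equivalent. ■

**Proof of Theorem 3** (i) Let $\bar v_i$ be the firm mean of the noise. Chebyshev's inequality gives

$$\Pr\left(|\bar v_i|>8\sigma/\sqrt{\delta T}\;\middle|\;u_i\right)\le\delta/4 .$$

So $\alpha_i+\bar v_i$ exceeds $\alpha_0+8\sigma/\sqrt{\delta T}$ with probability at most $\delta/4$. It is at least $\alpha_0-8\sigma/\sqrt{\delta T}$ with probability at least $3\delta/4$. The corresponding sample fractions differ from these probabilities by $O_p(N^{-1/2})$. Moreover, $\bar x\|\hat\beta-\beta_0\|\le T^{-1/2}$ with probability tending to one. Hence

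$$\Pr(|\tilde\alpha-\alpha_0|\le B/\sqrt T)\to1. \tag{A.10}$$

For $\theta=(\theta_0,\theta_1)\in\mathbb C\times\mathbb C^p$, define the random polynomial

$$F(\theta)=\frac1N\sum_iQ(-u_i\mathbf 1+v_i+\zeta_i(\theta)),\qquad\zeta_{it}(\theta)=\frac{\theta_0+x_{it}'\theta_1}{\sqrt T}.$$

Apply Lemma A.5 with $B_1=4B(1+\sqrt p\,\bar x)$. At each point of the polydisc of radius $4B$, we have $|EF|\le N^{1/8}$ and, by independence across firms, $\|F-EF\|_2\le N^{-3/8}$.

By Cauchy's formula, the coefficient of $\theta^n$ in $F-EF$ has $L^2$ norm at most $N^{-3/8}(4B)^{-|n|}$. Summing over $n$, the supremum of $|F-EF|$ on the polydisc of radius $2B$ has mean at most $2^{p+1}N^{-3/8}$. Cauchy's formula also bounds the gradient of $EF$ on that polydisc by $CN^{1/8}$.

Now

$$\hat m(b)=F\big(\sqrt T(\alpha_0-b),\sqrt T(\beta_0-\hat\beta)\big),\qquad m(b)=EF\big(\sqrt T(\alpha_0-b),0\big).$$

Since $\sqrt T(\beta_0-\hat\beta)=O_p(N^{-1/2})$, it follows that

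$$\sup_{|b-\alpha_0|\le2B/\sqrt T}|\hat m(b)-m(b)|=O_p(N^{-3/8}). \tag{A.11}$$

Suppose that the event in (A.10) holds and that the supremum in (A.11) is below one. Since $m(\alpha_0)\le1$, the set in (6) contains $\alpha_0$. Thus $\hat\alpha\le\alpha_0$ and $m(\hat\alpha)<3$.

For $b\le\alpha_0$, we have $P(\alpha_i-b)\ge-1$. Also $\chi_K(1+x)\ge1+K^2x$ for $x\ge0$. Therefore

$$m(b)\ge\delta P(\alpha_0-b)-(1-\delta)\ge-1+2\delta K^2(\alpha_0-b)/\bar u .$$

Taking $b=\hat\alpha$ gives $\alpha_0-\hat\alpha\le2\bar u/(\delta K^2)$. Finally, $K_{NT}\ge L/\log(eL)\to\infty$, so $K\asymp\min(2^T,K_{NT})$ and $K^{-2}\asymp r_{NT}$.

(iii) We prove this part before (ii). For the upper bound when $T>L$, we have $2^T-1\ge T\ge K_{NT}$, and part (i) applies as it stands.

When $T\le L$, let $K$ be the largest odd integer not exceeding $cK_{NT}$, and use

$$Q(z)=E_\xi P(\bar z+\mathrm i\sigma\xi/\sqrt T),\qquad\xi\sim\mathcal N(0,1),$$

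where $\bar z$ is the mean of the coordinates of $z$. This real polynomial is unbiased for $P$, because $E(\xi'+\mathrm i\xi)^k=0$ for $k\ge1$ when $\xi,\xi'$ are independent standard normals. Normal moment bounds give, in the setting of Lemma A.5,

$$\|Q\|_2\le\{C(1+\sqrt{K/T})\}^K\le N^{Cc}.$$

The proof of (i) now applies, after reducing $c_0$ if necessary.

For the lower bound, set

$$T_0=\min(T,L),\quad\lambda=\log(eL/T_0),\quad K'=\lceil8L/\lambda\rceil,\quad R=\min(\bar u,\sigma/e)\sqrt{T_0/T}.$$

Lemma A.1 gives $G,G'$ on $[-R,R]$ that satisfy Assumption 1 and share $K'$ moments. Their frontiers differ by $R\,w_{K'}(\delta)\asymp K_{NT}^{-2}$.

With $\beta_0$ known and $x_i$ independent of the other variables, the statistic $\sqrt T\bar z_i/\sigma$ is sufficient. Its law is a unit-variance normal mixture with means bounded in absolute value by $\sqrt{T_0}/e$. Let $g,g'$ be its two densities, let $\Delta_k$ be the difference between the $k$th moments of the two mixing laws, and let $\varphi$ be the standard normal density. The Hermite expansion gives

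$$\Big(\int|g-g'|\Big)^2\le\int\frac{(g-g')^2}\varphi=\sum_{k>K'}\frac{\Delta_k^2}{k!}\le4\sum_{k>K'}\Big(\frac{T_0}{ek}\Big)^k\le4\sum_{k>K'}e^{-k\lambda/2}\le CN^{-4}.$$

Here we used $\lambda\ge1$ and $eK'/T_0\ge e^\lambda/\lambda\ge e^{\lambda/2}$. The total variation distance between the two $N$-firm samples is thus $O(1/N)$. Under one of the two models, any estimator errs by at least half the distance between the frontiers with probability at least $1/2-O(1/N)$.

(ii) Normal noise is firm-wise i.i.d. and satisfies Assumption 3(i), so (iii) gives a lower bound of order $K_{NT}^{-2}$. It remains to obtain one of order $4^{-T}$, with constants that do not depend on $T$.

Let $\delta'=(1+\delta)/2$, $\varepsilon=\min(1,\delta'/\delta-1)$, $w=w_{M-1}(\delta')$ and $\mathcal I=[-1,1-2w]$. Apply Lemma A.1 with share $\delta'$, degree $M-1$, $a=1-2w$ and $a'=1$. This gives two distributions on $[-1,1]$ with the same first $M-1$ moments.

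In Lemma A.4, take the $b_j$ to be the $M$ extreme points of $\chi_{M-1,\mathcal I}$ in $\mathcal I$. On $\mathcal I$, these Chebyshev points satisfy $\sum_j|\ell_j|\le1+(2/\pi)\log M$ (Trefethen, 2013, Theorem 15.2). On $[1-2w,1]$, the proof of Lemma A.1 shows that $\sum_j|\ell_j|=\chi_{M-1,\mathcal I}\le2/\delta'$. Hence $\Lambda\le2T/\delta$.

Since $\sup_TT^62^{-T}<\infty$, a single $\tau$ depending only on $\delta$ satisfies (A.5) for every $T$. Lemma A.4 then yields equivalent firm-wise i.i.d. structures with efficient share at least $\delta$ and frontiers $2w$ apart. In both, the conditional density of $v_{it}$ given the past is a mixture of members of $\mathcal D_\tau$, so it is even and bounded by $2f_\tau$.

Multiply $(\alpha_i,v_i)$ by a small constant $c_2=c_2(\delta,\bar u,\sigma)$. By Lemma A.3, Assumptions 1, 2 and 3(i) then hold. The data have the same law in the two structures, and the frontiers differ by $2c_2w\ge4^{-T}/C$. Every estimator errs by at least half this amount with probability at least $1/2$ in one of them. For each $N$, using the larger of the two lower bounds proves (ii). ■

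**Proof of Corollary** By Theorem 3, the two rates have the same order if and only if $K_{NT}=O(2^T)$. When $T\le\sqrt L$, we have $K_{NT}\asymp L/\log L$, so this is the stated condition. When $T>\sqrt L$, we have $K_{NT}\le\max(L,T)\le T^2\le2^{T+1}$, and the stated condition holds as well. ■
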